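# True Entries Can Hurt: The Computational Threshold of Semi-Random Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-random matrix completion, an adversary may add correct entries to a uniformly random sample of a low-rank matrix. Without noise this cannot destroy identifiability, so it is usually viewed as a threat only to particular algorithms. We show, within the low-degree framework, that it moves the computational threshold itself, and we find the new threshold.

We study $n\times n$ matrices of large constant rank $r$, with incoherence and condition number $1$. From $(1+\epsilon)nr$ random entries, a polynomial-time algorithm finds a matrix correlated with the truth. Against an adaptive adversary, $(4+\epsilon)nr$ random entries suffice. With $(4-\epsilon)nr$ random entries, almost twice the number of degrees of freedom, an adversary who enlarges the sample by an $\epsilon$ fraction defeats every polynomial test of degree $o(\sqrt n)$. Exhaustive search still recovers almost every entry. A smaller separation holds for non-adaptive adversaries. The main tool is a low-degree bound for sparse planted models in which the edges at each vertex are dependent.

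## 1 Introduction

Can correct data make an inference problem harder? Extra data can certainly mislead an algorithm that is tuned to one input distribution. The usual response is to design a better algorithm, and semi-random models [3, 11] were introduced to guide that search. Their premise is that a good algorithm should not mind being helped.

Noiseless matrix completion is a natural place to test this premise. Each entry of a rank-$r$ matrix $\mathbf M\in\mathbb R^{n\times n}$ is revealed with probability $p$, and an adversary reveals further entries, all of them exact. Two kinds of adversary have been studied.

- An **adaptive** adversary sees the random sample before adding to it. This is the model of Cheng and Ge [7].
- An **oblivious** adversary fixes probabilities $p_{ij}\ge p$ in advance. For this model, Kelner, Li, Liu, Sidford and Tian [17] gave a nearly-linear time, high-accuracy algorithm using $n\cdot\mathrm{poly}(r,\log n)$ random entries. They asked about tighter parameters and about adaptive adversaries.

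There are good reasons to expect that neither adversary has any cost. A unique completion stays unique when entries are added. If a convex program recovers $\mathbf M$, it still does so with more constraints. Every added entry even increases the inner product between the observed matrix and $\mathbf M$. Yet the algorithms that need the fewest random entries [4, 23, 24] are not convex programs of this kind. This leaves a basic question.

*Can efficient algorithms always do as well on a semi-random sample as on the random sample inside it?*

### 1.1 Our results

We give a negative answer in the low-degree framework and determine the exact cost of an adaptive adversary. *Weak recovery* means finding a matrix whose correlation with $\mathbf M$ stays bounded away from zero as $n\to\infty$.

**Theorem 1** (informal, see Theorem 2). *Fix $\kappa,\epsilon>0$ and let $r$ be a large constant. Let $\mathbf M$ be the product of two random $n\times r$ sign matrices from Definition 1, and reveal about $\kappa nr$ uniformly random entries.*

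1. *With no adversary, weak recovery takes polynomial time if $\kappa>1$.*
2. *With any adversary, exhaustive search over sign factors recovers a $1-\epsilon$ fraction of the entries exactly.*
3. *With any adversary, weak recovery takes polynomial time if $\kappa>4$.*
4. *If $\kappa<4$, an adaptive adversary can enlarge the sample by an $\epsilon$ fraction so that no polynomial of degree $o(\sqrt n)$ separates it from a randomly rewired copy. An oblivious adversary, adding $O(nr)$ entries, achieves this if $\kappa<32/27$. No adversary is needed if $\kappa<1$.*

Any weak recovery algorithm distinguishes the sample from its rewired copy (Lemma 1). So, under the low-degree conjecture for this testing problem, an adaptive adversary moves the threshold for efficient recovery from $nr$ to exactly $4nr$. Recovering 99% of the entries implies weak recovery, by taking signs. The same barrier therefore applies to near-exact completion, although a rank-$r$ matrix has fewer than $2nr$ degrees of freedom. To our knowledge, this is the first separation between the computational thresholds of random and semi-random noiseless matrix completion.

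All four items are proved unconditionally. The step from low-degree polynomials to all efficient algorithms is conjectural [15, 18], and it is known to fail for some noiseless problems with algebraic structure [26]. Our rank is fixed as $n\to\infty$, and just above $4nr$ we prove only weak recovery. For oblivious adversaries we place the threshold between $\frac{32}{27}nr$ and $4nr$ without determining it.

### 1.2 Our techniques

The adversary cannot weaken the signal, so it removes the noise. It chooses a few entries in each row and column that cancel the sampling error there. The singular vectors of $\mathbf M$ then become nearly exact singular vectors of the observed matrix. For $\kappa<4$ their singular values lie inside the bulk of the spectrum.

Hiding a structure as an exact eigenvector is the *spectral planting* idea of Bandeira, Banks, Kunisky, Moore and Wein [1]. We add two things. First, a monotone adversary can carry out such a planting starting from an independent sample, with very few additions. Second, we prove a low-degree bound for the resulting graph. The usual calculations use independence of the edges given the hidden variables, and our adversary works by destroying that independence.

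### 1.3 Related work

**Matrix completion.** Exact recovery by convex programming goes back to [6]. For random samples, recent work gives faster algorithms [5, 16] and reaches the optimal order $\mu rn\log n$ for $\mu$-incoherent matrices [13, 14, 25]. These results do not identify sharp constants. For weak recovery at bounded average degree, the spectral threshold was predicted in [23] and analyzed in [4, 24]. Item 1 is thus essentially known, and we prove it only for completeness. Our proofs of items 1 and 3 follow the interpolation method of Montanari and Sen [22]. The negative results of [7] concern specific non-convex methods.

**Semi-random models.** Moitra, Perry and Wein [21] showed that a monotone adversary shifts the information-theoretic threshold for detecting two communities. That shift is asymptotically negligible at large degree [22], whereas ours tends to a factor of four. In planted satisfiability, reweighting satisfied clauses can remove low-order signal [10]. No reweighting does this for a matrix, because the signal is a sum of squares. Robust algorithms for block models reach the Kesten–Stigum threshold when the corrupted fraction is small in terms of the model [20]. We instead fix the added fraction and then take $r$ large.

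**Low-degree bounds.** We use the notion of strong separation and the conditioning method of [9]. For spectrally planted regular graphs, [1, 19] give evidence of hardness through the local statistics hierarchy. Our proof draws on harmonic polynomials on slices [12] and on the gauge transformations of loop calculus [8].

## 2 Technical overview

This section is informal.

**Why the constant is four.** Scale the matrix of random observations so that its fluctuations behave like a matrix of norm $2$. Its mean then has singular values $x=\sqrt\kappa$. If $x>2$, every matrix of small factorization norm that fits the data must correlate with $\mathbf M$, and extra entries only shrink the set of such matrices. If $1<x<2$, algorithms rely on an outlying singular value at $x+1/x$. The term $1/x$ comes from the coupling between the true singular vectors and the noise. The adversary removes this coupling.

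**Cancelling the noise.** Write $\mathbf M_{ij}=\langle u_i,v_j\rangle$. Summed over the random entries of row $i$, the vector $\sum_j\mathbf M_{ij}v_j$ is a multiple of $u_i$ plus an error of order $r$ in each coordinate. About $\delta r$ further columns can cancel this error, if their coordinates are biased by order $1/(\delta\sqrt r)$. We impose the bias without changing the distribution of the revealed values.

**Propagation of information.** Suppose a fraction $\theta$ of all entries have their error cancelled. Weak information about a factor then travels along the observation graph according to

$$\mathbf T=\begin{pmatrix}x&1\\-\theta&0\end{pmatrix}.\tag{1}$$

Its spectral radius is below $1$ when $0\le\theta<1$ and $0\le x<1+\theta$. Taking $\theta=0$ gives $\kappa<1$, and taking $\theta\to1$ gives $\kappa<4$.

**From decay to low degree.** We regard the graph as a random matching between row half-edges and column half-edges. The likelihood ratio is then a matrix coefficient of a product of symmetric groups. Schur orthogonality bounds its low-degree part by a product of two norms, one for each side. In an orthonormal basis this bound is far too large. In suitable dual bases it decays at the same rate as information does along the graph.

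## 3 Preliminaries

We fix $\kappa$ and similar parameters first, then take $r$ large, and then let $n\to\infty$ through multiples of $2^{r-1}$. We write $\circ$ for the entrywise product and $Y(z)=\sum_a z_a$.

**Definition 1** (Ensemble). *Let $\Sigma=\{z\in\{\pm1\}^r:\prod_a z_a=1\}$. Let $(u_i)_{i\in[n]}$ and $(v_j)_{j\in[n]}$ be independent, uniformly random lists that contain each element of $\Sigma$ equally often. We call these vectors* spins, *and set $\mathbf M_{ij}=\langle u_i,v_j\rangle=Y(u_i\circ v_j)$.*

All $r$ nonzero singular values of $\mathbf M$ equal $n$, and $\mathbf M$ is $1$-incoherent. We fix the parity of the spins because $\mathbf M_{ij}\bmod4$ would reveal relative parities.

**Definition 2** (Observations and recovery). *The set $\Omega_0$ contains each position independently with probability $p=1-e^{-\kappa r/n}$. The algorithm sees $\mathbf M$ on $\Omega_0\cup\Omega_1$, where $\Omega_1$ is chosen by an adversary who knows the spins. An* adaptive *adversary also knows $\Omega_0$, and an* oblivious *one does not. An output $\mathbf X\ne0$ has* correlation *$\langle\mathbf X,\mathbf M\rangle/(\|\mathbf X\|_{\rm F}\|\mathbf M\|_{\rm F})$. It achieves* weak recovery *if this exceeds some $\eta>0$, independent of $n$, with probability $1-o(1)$.*

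The oblivious case is the model of [17] with $p_{ij}\in\{p,1\}$. We view revealed entries as edges of a bipartite multigraph, in which $\Omega_0$ is the support of independent $\mathrm{Poisson}(\kappa r/n)$ multiplicities.

**Definition 3** (Rewiring test). *Add to the observed multigraph $\mathrm{Poisson}(1/n)$ independent* check *edges at each position. The* label *of an edge is its value, together with whether it is a check edge. Let $\mathbb P$ be the law of this labeled graph. To obtain $\mathbb Q$, cut each edge into two half-edges and rematch them uniformly within each label.*

*A* degree-$D$ statistic *is a polynomial of degree at most $D$ in the numbers of edges with each position and label. Its coefficients may depend arbitrarily on the lists of labels at all vertices. It* strongly separates *$\mathbb P$ and $\mathbb Q$ if its standard deviations under both are $o(|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|)$.*

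## 4 Outline of proof of Theorem 1

**The adversary.** Fix $\beta,\iota\ge0$, not both zero, and $\delta>0$. Put

$$k=\beta r,\qquad x=\sqrt{(1+2\delta)\beta+\iota},\qquad\theta=\beta/x^2<1,\qquad L=\log\log r.$$

Let $y(z)=Y(z)/\sqrt r$ and $\tau(z)=y(z)\mathbf 1[|y(z)|\le L]$. Partition $[r]$ into blocks $B$ with sizes between $r^{1/4}$ and $3r^{1/4}$. Let $\Pi$ be the projection that subtracts from each coordinate the mean of its block. We generate edges in five *classes*, and an edge $e=(i,j)$ has $z_e=u_i\circ v_j$.

---

**Algorithm 1:** $\mathsf{Cancel}(\beta,\iota,\delta)$

1. At each position, place independent Poisson numbers of *base*, *idle* and *check* edges, with means $k/n$, $\iota r/n$ and $1/n$. If $\beta=0$, stop.
2. For each row or column, compute $\xi=\sum_e\tau(z_e)\Pi z_e$ over its base edges. For each block, set $\eta_B=\xi_B/(\delta k)$ if $\|\xi_B\|_1\le\delta k/(2L)$, and $\eta_B=0$ otherwise. Define
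$$\psi(z)=\prod_B\big(1-\tau(z)\langle\eta_B,z_B\rangle\big)>0.$$
3. At each $(i,j)$, place $\mathrm{Poisson}(\delta k\,\psi(u_i\circ v_j)/n)$ *row-requested* edges, using the $\psi$ of row $i$. Independently place *column-requested* edges in the same way, using the $\psi$ of column $j$.

---

Only the check class is visible in the labels. An adaptive adversary can use $\Omega_0$ as the base edges. An oblivious adversary lets $\Omega_0$ be the idle edges and draws the base edges itself.

**Proposition 1.** *Suppose $x<1+\theta$, $r$ is sufficiently large, and $D=o(\sqrt n)$. For the graph of Algorithm 1 there is an event $\mathcal E$ of probability at least $\frac12$ such that every degree-$D$ statistic satisfies*

$$|\mathbb E_{\mathbb P}[f\mathbf 1_{\mathcal E}]|\le C\sqrt{\mathbb E_{\mathbb Q}f^2},$$

*where $C$ does not depend on $n$.*

**Planted matchings.** We deduce this from a general result. Fix finite sets of spins and labels. For each label $\ell$, fix a finite set of *colors*, disjoint from those of other labels, with a distribution $\nu_\ell$ of full support.

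There are $n$ row vertices and $n$ column vertices, each with a given list of labeled half-edges. Each side has $m_\ell$ half-edges of label $\ell$. Every vertex independently draws, from its own joint law, a spin and a color for each of its half-edges. Each side is then conditioned on a prescribed *count vector* of spins and colors, with equal color counts on the two sides. The *planted* matching is uniform among those preserving colors. The *null* matching is uniform among those preserving labels.

We assume the following on both sides, for the laws before conditioning, with constants independent of $n$.

- **(C1)** $m_\ell=\Theta(n)$. Degrees are at most $\log n$, and their squares sum to $O(n)$. The prescribed counts are within $O(\sqrt n)$ of their means.
- **(C2)** The color of each half-edge with label $\ell$ has law $\nu_\ell$.
- **(C3)** Delete from the count vector one spin and one color of each label, leaving $h$ coordinates. The characteristic functions $\phi_i$ of the vertices' contributions satisfy $\sum_i(1-|\phi_i(\omega)|^2)=\Omega(n|\omega|^2)$ on $[-\pi,\pi]^h$.
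- **(C4)** For distinct half-edges $e,e'$ at one vertex, written $e\sim e'$, let $P_{ee'}f$ be the conditional expectation of $f(\text{color of }e')$ given the color of $e$. There are $\rho<1$ and fixed positive definite quadratic forms $q_\ell,q'_\ell$ on the mean-zero functions in $L^2(\nu_\ell)$ such that, on the row side,
$$\frac1{m_\ell}\sum_{e':\,\ell(e')=\ell}\ \sum_{e\sim e'}q'_{\ell(e)}(P_{ee'}f)\le\rho\,q_\ell(f)\quad\text{for all }\ell,f.$$
The same holds on the column side with $q$ and $q'$ exchanged.

Condition (C4) is a Kesten–Stigum condition. It allows any dependence among the half-edges at a vertex, as long as pairwise correlations decay along paths.

**Proposition 2.** *Assume (C1)–(C4) and $D=o(\sqrt n)$. Every polynomial $f$ of degree at most $D$ in the indicators that two given half-edges are matched satisfies $|\mathbb E_{\rm planted}f|=O\big((\mathbb E_{\rm null}f^2)^{1/2}\big)$.*

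Appendix B verifies (C1)–(C4) for Algorithm 1, and Appendix C proves Proposition 2. Appendix D gives the algorithms, and Appendix E assembles the formal theorem.

# A Additional preliminaries

**Characters.** For uniform $z\in\Sigma$ we have $\mathbb Ey=0$, $\mathbb Ey^2=1$ and $\mathbb Ey^4\le3$. The characters of the group $\Sigma$ are $\prod_{a\in S}z_a$, where $S$ is identified with its complement. We call the characters $z_a$ *linear*, and the other nonconstant characters *higher*. Write $\bar\chi=\mathbb E[\chi\mid Y]$. For linear $\chi$ we have $\bar\chi=y/\sqrt r$.

**Fact 1.** *For every higher character, $\mathbb E\bar\chi^2\le\binom r2^{-1}$. Moreover, as $r\to\infty$, $\|\mathbb E[z\chi(z)\mid Y]\|^2\le r^{-1/2+o(1)}$ whenever $|y|\le L$.*

*Proof.* The orbit of $\chi$ under coordinate permutations contains at least $\binom r2$ characters, and $\bar\chi$ is their average. This gives the first bound. By Parseval, $\sum_\chi\|\mathbb E[z\chi\mid Y]\|^2=r/\Pr[Y]$, and the summand is constant on orbits. Stirling's formula gives $\Pr[Y]\ge r^{-1/2-o(1)}$ for attainable values with $|y|\le L$. $\square$

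**Conditioning on counts.** We use the following local limit bound.

**Fact 2.** *Under (C1) and (C3), the prescribed count vector has probability $\Omega(n^{-h/2})$.*

*Proof.* Apply Fourier inversion and substitute $\omega=w/\sqrt n$. By (C3), the integrand is dominated by $e^{-\Omega(|w|^2)}$. The covariance of the counts, divided by $n$, is bounded above by (C1) and below by (C3). Third moments sum to $o(n^{3/2})$, so for bounded $w$ the integrand is within $o(1)$ of its Gaussian counterpart. Hence $n^{h/2}$ times the probability is a nondegenerate Gaussian density at a bounded point, plus $o(1)$. $\square$

**Representations.** Let $S^\lambda$ be the irreducible representation of the symmetric group indexed by a partition $\lambda$, and let $f^\lambda$ be its dimension. The next statement collects Schur–Weyl duality, the rules of Pieri and Young, and the hook length formula.

**Fact 3.** *Let $m>2s$ and $\mathcal T=\bigoplus_{F\subseteq[m],|F|=s}(\mathbb C^d)^{\otimes F}$.*

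1. *There is an orthogonal decomposition $\mathcal T=\bigoplus_{\lambda\vdash s}I_\lambda\otimes V_\lambda$. The group $S_m$ acts on $I_\lambda$, which has dimension $\binom msf^\lambda$. Tensor powers of $d\times d$ matrices act on $V_\lambda$.*
2. *$I_\lambda$ contains $S^{\lambda^+}$ once, where $\lambda^+=(m-s,\lambda)$. Its other constituents have first row longer than $m-s$.*
3. *An irreducible whose first row has length at least $m-j$ contains a nonzero vector fixed by $S_{m-j}$.*
4. *$\dim I_\lambda\le e^{s/(m-2s)}f^{\lambda^+}$.*

# B Analysis of the adversary

In Appendices B.1 and B.2, asymptotic notation refers to $r\to\infty$ and is uniform over labels and characters. We describe rows, since columns are symmetric.

## B.1 The law at one vertex

Let $K=x^2r+1$. A *star* consists of a uniform spin $u$ and $\mathrm{Poisson}(K)$ half-edges, generated as follows.

- The half-edges have independent classes $t_e$. The probabilities of base, idle, row-requested, column-requested and check are proportional to $k,\iota r,\delta k,\delta k,1$.
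- Each half-edge that is not row-requested gets an independent uniform $z_e\in\Sigma$.
- Given these, the row-requested half-edges get independent $z_e$ with density $\psi$.

The color of $e$ is (row spin, column spin, class), namely $(u,u\circ z_e,t_e)$. Write $y_e=y(z_e)$ and $\tau_e=\tau(z_e)$, except that $\tau_e=0$ for check edges. Both are functions of the label. Let $\nu_\ell$ be the law, given label $\ell$, of two independent uniform spins and an independent class drawn with the probabilities above.

Given its block sums, a uniform $z$ has independent exchangeable blocks, and $\tau(z)$ is fixed. Since $\eta_B$ sums to zero, each factor of $\psi$ has conditional mean one. Thus $\psi$ is a density, and it leaves the law of the block sums unchanged. So the pairs (class, block sums) are i.i.d. over the half-edges, and so are the labels.

Given all these pairs, different blocks remain independent. The conditional mean of $\eta_B$ is permutation invariant and sums to zero, so it vanishes. Therefore:

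$$\text{given all labels of a star, a half-edge with label }\ell\text{ has color law }\nu_\ell.\tag{2}$$

Write $\mathsf b$ and $\mathsf r$ for the base and row-requested classes. For a function $g(z,t)$ attached to a label, let $\hat g_t=\mathbb E[g(z,t)\Pi z\mid Y]\in\mathbb R^r$. By exchangeability,

$$\mathbb E[(\Pi z)z^\top\mid Y]=s\,\Pi,\qquad s=1-\frac{y^2-1}{r-1}.\tag{3}$$

**Lemma B.1.** *Let $\beta>0$, and condition on the labels of a star with at most $2K$ half-edges. For $e\ne e'$ and functions $g,g'$ of unit $L^2$ norm, the covariance of $g(z_e,t_e)$ and $g'(z_{e'},t_{e'})$ equals*

$$\frac{\theta^2\tau_e\tau_{e'}}k\Big(-\langle\hat g_{\mathsf b},\hat g'_{\mathsf r}\rangle-\langle\hat g_{\mathsf r},\hat g'_{\mathsf b}\rangle+\frac Vk\langle\hat g_{\mathsf r},\hat g'_{\mathsf r}\rangle\Big)+O(r^{-2+o(1)}),$$

*where $V=\theta\sum_{f\ne e,e'}\tau_f^2s_f$. It is zero if either half-edge is a check edge. In particular, its absolute value is at most $r^{-1+o(1)}$.*

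*Proof.* Condition further on all classes and block sums. Then $z_e$ and $z_{e'}$ are independent unless their classes are $\{\mathsf b,\mathsf r\}$ or $\{\mathsf r,\mathsf r\}$.

Suppose first that $\eta_B$ always equalled $\xi_B/(\delta k)$. We have $\mathbb E[\xi_B\mid z_e]=\tau_e(\Pi z_e)_B$ for a base edge $e$. Also, $\xi_B$ has mean zero and covariance $V_B\Pi_B$, where

$$V_B=\sum_{f\text{ base}}\tau_f^2\,\frac{\|(\Pi z_f)_B\|^2}{|B|-1}.$$

So the joint density of the two vectors on block $B$ would be

$$1+\gamma_B\,\tau_e\tau_{e'}\langle(\Pi z)_B,(\Pi z')_B\rangle,\tag{4}$$

with $\gamma_B=-1/(\delta k)$ in the first case and $\gamma_B=V_B/(\delta k)^2$ in the second.

Each coordinate of $\xi_B$ is a sum of at most $2K$ independent centered terms bounded by $2L$. The truncation in step 2 of Algorithm 1 requires a coordinate of size $r^{3/4-o(1)}$. By Hoeffding's inequality this has probability at most $\exp(-r^{1/2-o(1)})$, even given one term. Hence (4) is correct up to a uniform error $e^{-r^{1/3}}$.

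Since the marginals are uniform, the conditional expectation operator on block $B$ is the identity on constants plus an operator $D_B$ between mean-zero functions. The covariance of $(\Pi z)_B$ has norm at most $2$, so (4) gives $\|D_B\|\le r^{-1+o(1)}$.

The tensor product over blocks is an orthogonal direct sum, over sets $J$ of blocks, of the operators $\bigotimes_{B\in J}D_B$. The part with $|J|\ge2$ therefore has norm at most $r^{-2+o(1)}$.

Now average over classes and block sums, which are independent across half-edges. The term $J=\emptyset$ gives $\mathbb Eg\,\mathbb Eg'$. The terms with $|J|=1$ give the displayed expression, because $\mathsf b$ and $\mathsf r$ have probabilities $\theta$ and $\delta\theta$, and $\mathbb EV_B=V$ by (3). Cauchy–Schwarz preserves the bound on the remainder. The last claim follows because (3) gives $\|\hat g_t\|=O(1)$, and $V=O(kL^2)$. $\square$

If $\beta=0$, all these covariances vanish.

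## B.2 Correlations decay along paths

**Lemma B.2.** *If $x<1+\theta$ and $r$ is large, there are $\rho<1$ and positive definite forms $q_\ell,q'_\ell$ with the following property. Give a star a half-edge $e'$ of label $\ell$, together with $\mathrm{Poisson}(K)$ others with independent labels. Then for every mean-zero $f$,*

$$\mathbb E\sum_{e\sim e'}q'_{\ell(e)}(P_{ee'}f)\le\rho\,q_\ell(f).$$

*The same holds for column stars with $q$ and $q'$ exchanged.*

*Proof.* The roots of $\lambda^2-x\lambda+\theta$ lie in the open unit disc, so the matrix $\mathbf T$ in (1) has spectral radius below one. Put $(\mathbf T_\chi,\theta_\chi)=(\mathbf T,\theta)$ for linear $\chi$, and $(0,0)$ for other $\chi$. On $\mathbb R^2$ define $\|w\|_\chi^2=\sum_{j\ge0}|\mathbf T_\chi^jw|^2$. Then, for a constant $C_0$ independent of $r$,

$$\|\mathbf T_\chi w\|_\chi^2=\|w\|_\chi^2-|w|^2,\qquad|w|^2\le\|w\|_\chi^2\le C_0|w|^2.$$

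For a function $g(z,t)$, with expectations taken under $\nu_\ell$, define

$$w(g)=\big(\sqrt K\,\mathbb E[\chi(z)g],\ -\theta_\chi\tau_\ell\,\mathbb Eg\big),\qquad q_{\ell,\chi}(g)=\|w(g)\|_\chi^2+\tfrac12(\mathbb Eg)^2+\sqrt K\operatorname{Var}g.$$

Every function of a color $(u,v,t)$ has unique expansions

$$f=\sum_\chi\chi(v)\,g_\chi(z,t)=\sum_\chi\chi(u)\,g'_\chi(z,t),\qquad z=u\circ v.$$

Set $q_\ell(f)=\sum_\chi q_{\ell,\chi}(g_\chi)$ and $q'_\ell(f)=\sum_\chi q_{\ell,\chi}(g'_\chi)$. Exchanging rows and columns exchanges these forms, so it suffices to treat rows.

The spin $u$ is independent of all $(z_e,t_e)$, and $\chi(v)=\chi(u)\chi(z)$. Hence $P_{ee'}$ maps $\chi(v)g$ to $\chi(u)g_e$, where

$$g_e=\mathbb E\big[(\chi g)(z_{e'},t_{e'})\mid z_e,t_e\big].$$

We may therefore treat one $\chi$ at a time. Normalize $q_{\ell,\chi}(g)=1$, and write $\alpha=\mathbb Eg$ and $w=w(g)$. Then $|\alpha|\le\sqrt2$, $\|w\|_\chi\le1$ and $\|g-\alpha\|\le K^{-1/4}$.

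Conditional expectation contracts $L^2$, so $q_{\ell(e),\chi}(g_e)=O(K)$ always. Stars with more than $2K$ half-edges thus contribute $o(1)$, by the Poisson tail bound. For the other stars, Lemma B.1 gives

$$\mathbb Eg_e=\frac{w_1}{\sqrt K},\qquad\operatorname{Var}g_e\le r^{-2+o(1)},$$

$$K\,\mathbb E[\chi g_e]=\sqrt K\,\bar\chi_e\,w_1+\alpha K\operatorname{Cov}(\chi(z_e),\chi(z_{e'}))+O(r^{-1/4+o(1)}).\tag{5}$$

The expected sum over a Poisson family of half-edges $e$ is $K$ times the expectation for one added half-edge with an independent label. We claim that, in this expectation and restricted to such stars,

$$\sqrt K\,w(g_e)=y_e\mathbf T_\chi w+o(1)\quad\text{in mean square}.\tag{6}$$

*Constant $\chi$.* Here $\alpha=0$, since $f$ has mean zero. So $w=w(g_e)=0$.

*Higher $\chi$.* The first term in (5) is $o(1)$ in mean square by Fact 1. The second is at most $r^{-1/2+o(1)}$ by Fact 1 and Lemma B.1.

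*Linear $\chi=z_a$.* Here $\sqrt K\bar\chi_e=(x+o(1))y_e$. By (3), $\hat\chi_t=s\,\Pi\mathbf e_a$, where $\mathbf e_a$ is a standard basis vector. We have $\|\Pi\mathbf e_a\|^2=1-o(1)$, and $s=1+o(1)$ whenever $\tau\ne0$. If $\beta>0$, then $V/k$ has mean $1+o(1)$ and variance $O(1/r)$, and it is independent of the label of $e$. Since $K\theta/k\to1$, Lemma B.1 shows that the second term in (5) is

$$-\theta\tau_e\tau_{e'}\alpha+o(1)=\tau_ew_2+o(1)$$

in mean square. This is also true if $\beta=0$. Thus $\sqrt Kw(g_e)=(xy_ew_1+\tau_ew_2,\,-\theta\tau_ew_1)+o(1)$. Since $\mathbb E(y_e-\tau_e)^2=o(1)$, this proves (6).

Summing the three parts of the form and using $\mathbb Ey_e^2=1$,

$$\mathbb E\sum_eq_{\ell(e),\chi}(g_e)\le\|\mathbf T_\chi w\|_\chi^2+\tfrac12w_1^2+o(1)\le\|w\|_\chi^2-\tfrac12|w|^2+o(1)\le1-\frac1{2C_0}+o(1).\qquad\square$$

## B.3 Reduction to a planted matching

From here on, $r$ is fixed and $n\to\infty$.

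*Proof of Proposition 1.* Order the half-edges at each vertex uniformly at random. A configuration consists of the spins, the lists of colors at the vertices, and a color-preserving matching.

The spins are balanced and $\psi$ has mean one, so the total Poisson intensity of each class is deterministic. A multigraph with degrees $d_a$ and multiplicities $N_{ijt}$ corresponds to $\prod_ad_a!/\prod N_{ijt}!$ configurations. Hence the probability of a configuration is a function of the count vector times

$$\prod_{\text{vertices }a}\frac1{d_a!}\prod_{e\text{ requested by }a}\psi_a(z_e).$$

For independent stars, the probability of the spins and color lists has the same form. So, given the counts, the two sides are independent families of $n$ independent stars conditioned on those counts. The matching is uniform among those preserving colors. Conditioning also on the label lists gives a planted matching model, and $\mathbb Q$ gives its null matching.

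We check the four conditions. The count of each base, idle or check color is Poisson. Given the spins, the count of each requested color is a sum of independent contributions from the requesting vertices. By (2), all counts have the same means as for independent stars, and their variances are $O(n)$. With probability at least $\frac34$, they are all within $O(\sqrt n)$ of their means.

By the classical lattice local limit theorem, any such count vector has probability $n^{-O(1)}$ for independent stars. Aperiodicity holds because every star with zero or one half-edges has positive probability. Events that fail with probability $n^{-\omega(1)}$ for independent stars therefore survive the conditioning. Poisson tails and Hoeffding's inequality give the following such events.

- The degree bounds in (C1) hold.
- There are $\Omega(n)$ isolated vertices, and $\Omega(n)$ vertices of degree one with each label.
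- The finitely many coefficients of the left side of (C4) are within $o(1)$ of those in Lemma B.2.

The third event gives (C4) with a slightly larger $\rho$, and (2) gives (C2). The second gives (C3): isolated vertices control the spin coordinates of $\omega$, and vertices of degree one then control the color coordinates.

Let $\mathcal E$ be the intersection of all these events on both sides, including the bound on the counts. It depends only on the counts and label lists. Apply Proposition 2 conditionally on these, and average using Cauchy–Schwarz. $\square$

# C A low-degree bound for planted matchings

We prove Proposition 2. Identify the half-edges of label $\ell$ on each side with $[m_\ell]$. A null matching is then a uniform element $\pi$ of $G=\prod_\ell S_{m_\ell}$. The group $G$ acts transitively on the set $\mathcal S$ of colorings with the prescribed color counts.

Let $\mu$ and $\mu'$ be the densities of the two conditioned colorings with respect to the uniform law on $\mathcal S$. By the orbit–stabilizer theorem, the likelihood ratio of the matching is

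$$\mathcal L(\pi)=\mathbb E_{\sigma\sim\mathcal S}[\mu(\sigma)\mu'(\pi\sigma)].$$

## C.1 Choosing dual bases

Let $d_\ell$ be the dimension of the mean-zero functions in $L^2(\nu_\ell)$. In an orthonormal basis, let $q_\ell$ and $q'_\ell$ have matrices $\mathbf Q$ and $\mathbf Q'$. Set

$$\boldsymbol\Theta=\mathbf Q^{-1/2}(\mathbf Q^{1/2}\mathbf Q'\mathbf Q^{1/2})^{1/2}\mathbf Q^{-1/2},\qquad\text{so that}\qquad\boldsymbol\Theta\mathbf Q\boldsymbol\Theta=\mathbf Q'.$$

Applying $\boldsymbol\Theta^{1/2}$ and $\boldsymbol\Theta^{-1/2}$ to the basis gives vectors of functions $g$ and $g'$ with $\mathbb E_{\nu_\ell}gg'^\top=\mathbf I$. The matrix of $q_\ell$ in the basis $g$ equals the matrix of $q'_\ell$ in the basis $g'$. Call it $\mathbf X_\ell$.

Write $g_e$ for $g$ evaluated at the color of $e$. On the row side, before conditioning, let $\mathbf C_{ee'}=\mathbb Eg_eg_{e'}^\top$. On tuples $\mathbf Z=(\mathbf Z_\ell)$ of complex $d_\ell\times d_\ell$ matrices, with the Frobenius norm, define

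$$(\mathcal A\mathbf Z)_\ell=\sum_{e:\,\ell(e)=\ell}\ \sum_{e'\sim e}\frac{\mathbf C_{ee'}\mathbf Z_{\ell(e')}\mathbf C_{ee'}^\top}{\sqrt{m_\ell m_{\ell(e')}}}.$$

**Lemma C.1.** *$\|\mathcal A\|\le\rho$. The same holds on the column side with $g'$ in place of $g$.*

*Proof.* The operator $P_{ee'}$ maps $\alpha^\top g$ to $(\mathbf C_{ee'}\alpha)^\top g'$. So (C4) says that $\mathcal A\mathbf Z\preceq\rho\mathbf Z$ for the positive definite tuple $\mathbf Z_\ell=\sqrt{m_\ell}\,\mathbf X_\ell$. The map $\mathcal A$ preserves the semidefinite order, and every Hermitian tuple lies between two multiples of $\mathbf Z$. Hence its spectral radius is at most $\rho$. It is self-adjoint because $\mathbf C_{e'e}=\mathbf C_{ee'}^\top$. $\square$

## C.2 The low-degree part of the likelihood ratio

For $s=(s_\ell)$ with $|s|=\sum_\ell s_\ell\le D$, let

$$\mathcal T_s=\bigoplus_F\bigotimes_{e\in F}\mathbb C^{d_{\ell(e)}},$$

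where $F$ ranges over sets with $s_\ell$ half-edges of each label $\ell$. A tensor $\mathbf t\in\mathcal T_s$ is the coefficient array of a multilinear polynomial $\mathbf t(g)$ in the vectors $g_e$. We apply Fact 3 to each label and take tensor products, so $\lambda$ now denotes a tuple of partitions. Let $\mathbf H$ be the orthogonal projection onto

$$\mathcal H_s=\bigoplus_\lambda S^{\lambda^+}\otimes V_\lambda.$$

Let $\mathcal P_D$ be the span of the functions on $\mathcal S$ that depend on at most $D$ half-edges.

**Lemma C.2.** *The functions $\mathbf t(g)$ with $\mathbf t\in\mathcal H_s$ and $|s|\le D$ span $\mathcal P_D$. For $\mathbf t\in\mathcal H_s$ and $\mathbf t'\in\mathcal H_{s'}$,*

$$\mathbb E_{\mathcal S}[\mathbf t(g)\mathbf t'(g')]=\mathbf 1[s=s']\ \mathbf t^\top\boldsymbol\Gamma_s\mathbf t',$$

*where $\boldsymbol\Gamma_s$ acts only on the factors $V_\lambda$ and $\|\boldsymbol\Gamma_s-\mathbf I\|=o(1)$.*

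*Proof.* The full spaces $\mathcal T_s$ span $\mathcal P_D$. By Fact 3, each irreducible in $\mathcal H_s^\perp$ is generated by a vector fixed by the pointwise stabilizer of $|s|-1$ half-edges. On $\mathcal S$, the corresponding function depends only on those half-edges. Induction on $|s|$ proves the first claim.

Differentiating along a common shift of all $g_e$ with label $\ell$ is a $G$-equivariant map that lowers $s_\ell$ by one. By Fact 3, its target shares no irreducible with $\mathcal H_s$. So polynomials from $\mathcal H_s$ are invariant under such shifts, including complex ones.

The uniform law on $\mathcal S$ is the law of independent $\nu_\ell$-colors conditioned on their counts. Express this conditioning by Fourier inversion, over the $h_0=\sum_\ell d_\ell$ free counts. Let $\phi_\ell(\omega)$ be the characteristic function of one half-edge. Where no $\phi_\ell$ vanishes, the tilt by $\omega$ is $\prod_\ell\phi_\ell^{m_\ell}$ times a complex product measure of total mass one.

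Shift $g$ and $g'$ by their means under this measure. Two monomials then pair to zero unless they use the same half-edges. This proves orthogonality for $s\ne s'$. For $s=s'$, the integrand is a phase times

$$\prod_\ell\phi_\ell^{m_\ell-2s_\ell}\cdot\mathbf t^\top\Big(\bigotimes_\ell\mathbf N_\ell(\omega)^{\otimes s_\ell}\Big)\mathbf t'.$$

Here $\mathbf N_\ell$ is $\phi_\ell^2$ times the tilted cross-covariance of $g$ and $g'$. It is a trigonometric polynomial with $\mathbf N_\ell(0)=\mathbf I$.

Replacing $\mathbf N_\ell$ by $\phi_\ell^2\mathbf I$ would give exactly $\boldsymbol\Gamma_s=\mathbf I$. Both matrices are $\mathbf I+O(|\omega|)$. By Stirling's formula the conditioning event has probability $\Omega(n^{-h_0/2})$, so

$$\|\boldsymbol\Gamma_s-\mathbf I\|\le O(n^{h_0/2})\int e^{-\Omega(n|\omega|^2)}\big(e^{O(D|\omega|)}-1\big)\,d\omega=O(D/\sqrt n).\qquad\square$$

View the component of $\mathbf t\in\mathcal T_s$ in $I_\lambda\otimes V_\lambda$ as a matrix $\mathbf t_\lambda$, with rows indexed by $I_\lambda$. Using the Schatten $4$-norm, define a norm on $\mathcal T_s$ by

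$$N(\mathbf t)^4=\sum_\lambda\frac{\|\mathbf t_\lambda\|_4^4}{\dim I_\lambda}.$$

Let $\mathbf a_s,\mathbf a'_s\in\mathcal T_s$ be the moment tensors, with components $\mathbb E_\mu\bigotimes_{e\in F}g_e$ and $\mathbb E_{\mu'}\bigotimes_{e\in F}g'_e$.

**Lemma C.3.** *If $f$ has degree at most $D$, then $|\mathbb E_\pi f\mathcal L|\le O(1)\,\|f\|_2\sum_{|s|\le D}N(\mathbf a_s)N(\mathbf a'_s)$.*

*Proof.* Suppose $f$ is a monomial that specifies $\pi$ on a set $F$. Then $\sigma\mapsto\mathbb E_\pi f(\pi)\mu'(\pi\sigma)$ is invariant under the pointwise stabilizer of $F$, so it lies in $\mathcal P_D$.

By Lemma C.2, $\mu$ has the same inner products with $\mathcal P_D$ as $\sum_s(\boldsymbol\Gamma_s^{-1}\mathbf H\mathbf a_s)(g')$. By linearity in $f$,

$$\mathbb E_\pi f\mathcal L=\sum_s\mathbb E_\pi f\mathcal L_s,\qquad\mathcal L_s(\pi)=\langle\pi\boldsymbol\Gamma_s^{-1}\mathbf H\mathbf a_s,\mathbf H\mathbf a'_s\rangle.$$

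For $\mathbf t,\mathbf t'\in\mathcal H_s$, Schur orthogonality, Hölder's inequality and Fact 3 give

$$\mathbb E_\pi|\langle\pi\mathbf t,\mathbf t'\rangle|^2=\sum_\lambda\frac{\|\mathbf t_\lambda(\mathbf t'_\lambda)^*\|_{\rm F}^2}{f^{\lambda^+}}\le2\sum_\lambda\frac{\|\mathbf t_\lambda\|_4^2\|\mathbf t'_\lambda\|_4^2}{\dim I_\lambda}\le2N(\mathbf t)^2N(\mathbf t')^2.$$

The map $\mathbf H$ multiplies each $\mathbf t_\lambda$ on the left by a projection. The map $\boldsymbol\Gamma_s^{-1}$ multiplies it on the right by a matrix of norm at most $2$. Hence $\|\mathcal L_s\|_2=O(N(\mathbf a_s)N(\mathbf a'_s))$, and Cauchy–Schwarz finishes the proof. $\square$

## C.3 Bounding the moment tensors

**Lemma C.4.** *Fix $\rho'\in(\rho,1)$. For $1\le j=|s|\le D$, both $N(\mathbf a_s)$ and $N(\mathbf a'_s)$ are at most $\mathrm{poly}(j)\,\rho'^{\,j/4}$.*

*Proof.* We treat rows, in three steps.

*A formula for the norm.* A tuple of matrices $\mathbf W$ acts on $\mathcal T_s$ by tensor powers. Put $p_{\mathbf t}(\mathbf W)=\mathbf t^*(\mathbf W\cdot\mathbf t)$. By Schur–Weyl duality, $p_{\mathbf t}(\mathbf W)=\mathrm{Tr}(\mathbf R\bigotimes_\ell\mathbf W_\ell^{\otimes s_\ell})$ for a permutation-invariant operator $\mathbf R$. On $S^\lambda\otimes V_\lambda$, this operator is $\mathbf I/f^\lambda$ tensored with the Gram matrix of $\mathbf t_\lambda$. So $\|\mathbf R\|_{\rm F}^2=\sum_\lambda\|\mathbf t_\lambda\|_4^4/f^\lambda$.

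If $\mathbf Z$ has independent standard complex Gaussian entries, Wick's formula gives $\mathbb E|p_{\mathbf t}(\mathbf Z)|^2=\|\mathbf R\|_{\rm F}^2\prod_\ell s_\ell!$. Since $D=o(\sqrt n)$, we have $\binom{m_\ell}{s_\ell}s_\ell!=(1-o(1))m_\ell^{s_\ell}$. Hence

$$N(\mathbf t)^4\le2\,\mathbb E|p_{\mathbf t}(\mathbf W)|^2,\qquad\text{where }\mathbf W_\ell=\mathbf Z_\ell/\sqrt{m_\ell}.\tag{7}$$

*Removing the conditioning.* Let $c_i$ be the contribution of vertex $i$ to the count vector. For a set $F$ of its half-edges, define before conditioning

$$\mathbf b_{i,F}(\omega)=\mathbb E\Big[e^{\mathrm i\langle\omega,c_i\rangle}\bigotimes_{e\in F}g_e\Big].$$

Let $\mathbf a_s(\omega)$ have components $\bigotimes_i\mathbf b_{i,F\cap i}(\omega)$. Fourier inversion, Fact 2 and the triangle inequality give

$$N(\mathbf a_s)\le O(n^{h/2})\int_{[-\pi,\pi]^h}N(\mathbf a_s(\omega))\,d\omega.\tag{8}$$

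Moreover, $p_{\mathbf a_s(\omega)}$ is the part of multidegree $s$ of

$$\Psi(\mathbf W)=\prod_i\sum_{F\subseteq i}\mathbf b_{i,F}(\omega)^*\,\mathbf W^{\otimes F}\,\mathbf b_{i,F}(\omega).$$

*Estimating the product.* Let $\|\mathbf Z\|_{\rm F}=R\le n^{1/4}$, and let $\widetilde O$ hide powers of $\log n$. In the $i$th factor, $F=\emptyset$ contributes $1-\zeta_i$, where $\zeta_i=1-|\phi_i(\omega)|^2\in[0,1]$. By (C2), singletons have $\mathbf b_{i,F}(\omega)=\widetilde O(|\omega|)$. Pairs have $\mathbf b_{i,F}(\omega)=\mathbf C_{ee'}+\widetilde O(|\omega|)$. So the factor equals $1-\zeta_i+\varepsilon_i$, where

$$\varepsilon_i=\frac12\sum_{e\sim e'\text{ at }i}\mathrm{Tr}\big(\mathbf W_{\ell(e)}^\top\mathbf C_{ee'}\mathbf W_{\ell(e')}\mathbf C_{ee'}^\top\big)+\widetilde O\Big(\frac{|\omega|^2R}{\sqrt n}+\frac{|\omega|R^2}n+\frac{R^3}{n^{3/2}}\Big).$$

The sum is over ordered pairs. By Lemma C.1, the main terms add up over $i$ to at most $\rho R^2/2$ in absolute value.

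Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ and $\varepsilon_i=o(1)$, the $i$th factor has modulus at most $\exp(-\zeta_i/4+\operatorname{Re}\varepsilon_i+|\varepsilon_i|^2)$. Summed over $i$, the error terms and the $|\varepsilon_i|^2$ are $o(n|\omega|^2+R^2)$. By (C3),

$$|\Psi(\mathbf W)|\le\exp\big(\rho'R^2/2-\Omega(n|\omega|^2)\big).$$

Averaging over a phase for each label gives the same bound for the part of multidegree $s$. Choose $R^2=j/\rho'$. By homogeneity, for every $\mathbf Z$,

$$|p_{\mathbf a_s(\omega)}(\mathbf W)|^2\le\|\mathbf Z\|_{\rm F}^{2j}\,(e\rho'/j)^j\,e^{-\Omega(n|\omega|^2)}.$$

The Gaussian tuple $\mathbf Z$ has fixed dimension, so $\mathbb E\|\mathbf Z\|_{\rm F}^{2j}\le\mathrm{poly}(j)\,j!$. By (7) and Stirling's formula, $N(\mathbf a_s(\omega))\le\mathrm{poly}(j)\,\rho'^{\,j/4}e^{-\Omega(n|\omega|^2)}$. Substituting into (8) proves the lemma. $\square$

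*Proof of Proposition 2.* There are $\mathrm{poly}(j)$ multidegrees with $|s|=j$. By Lemma C.4, the sum in Lemma C.3 is at most $1+\sum_{j\ge1}\mathrm{poly}(j)\,\rho'^{\,j/2}=O(1)$. $\square$

# D Algorithms

In this appendix we condition on the spins and write $k=\kappa r$.

## D.1 Semidefinite programs

Let $\mathbf A$ equal $\mathbf M/\sqrt{kr}$ on $\Omega_0$ and zero elsewhere. Then $\mathbb E\mathbf A=(\sqrt\kappa+o(1))\mathbf M/n$. Let $\mathbf W=\mathbf A-\mathbb E\mathbf A$, and let $\mathbf G$ have independent centered Gaussian entries with the same variances as $\mathbf W$.

These variances are $O(1/n)$ and sum to $1+o(1)$ in every row and column. For any such Gaussian matrix, [2, Theorem 3.1] gives $\mathbb E\|\mathbf G\|_{\rm op}\le2+o(1)$.

For $R\ge1$, let $\mathcal K_R$ be the set of matrices $\mathbf X_{ij}=\langle a_i,b_j\rangle$ such that all vectors have norm at most $R$, and both $\sum_i\|a_i\|^2$ and $\sum_j\|b_j\|^2$ are at most $n$. Optimization over $\mathcal K_R$ is a semidefinite program. Put

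$$\mathrm{val}(\mathbf B)=\frac1n\max_{\mathbf X\in\mathcal K_R}\langle\mathbf B,\mathbf X\rangle\le\|\mathbf B\|_{\rm op}.$$

**Lemma D.1.** *Fix $R$ and $\epsilon>0$, and let $r$ be large. For $\mathbf B\in\{0,\mathbb E\mathbf A\}$, with probability $1-o(1)$, we have $|\mathrm{val}(\mathbf B+\mathbf W)-\mathbb E\,\mathrm{val}(\mathbf B+\mathbf G)|\le\epsilon$.*

*Proof.* Fix a small $\eta>0$. Apply a Gaussian map $\mathbf P$ with $\mathbb E\mathbf P^\top\mathbf P=\mathbf I$ into $\lceil2R^2/\eta^2\rceil$ dimensions. Rescale $\mathbf Pa$ to norm $\|a\|$. Round it to a point $\tilde a$ of a fixed finite set $\mathcal N$, moving it by at most $\eta$ and without increasing its norm. Then $\mathbb E\|\tilde a-\mathbf Pa\|^2\le4\eta^2$, and

$$\langle a_i,b_j\rangle-\mathbb E\langle\tilde a_i,\tilde b_j\rangle=\mathbb E\langle\mathbf Pa_i-\tilde a_i,\mathbf Pb_j\rangle+\mathbb E\langle\tilde a_i,\mathbf Pb_j-\tilde b_j\rangle.$$

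Each term on the right defines a matrix in $2\eta\mathcal K_R$. So restricting all vectors to $\mathcal N$ retains a $1-4\eta$ fraction of the value.

Replace the restricted maximum by $b^{-1}\log\sum_{\mathbf X}e^{b\langle\cdot,\mathbf X\rangle}$. This changes the value by at most $2\log|\mathcal N|/b$. The third derivatives of this function are $O(b^2R^6)$. Also $\sum\mathbb E|\mathbf W_{ij}|^3=O(n/\sqrt k)$ with an absolute constant, and $\sum\mathbb E|\mathbf G_{ij}|^3=o(n)$. Replacing the entries of $\mathbf W$ by those of $\mathbf G$ one at a time thus changes the expected value by $O(b^2R^6/\sqrt k)+o(1)$.

Choose $\eta$ small, then $b$ large, then $r$ large. Finally, the Efron–Stein inequality gives $\operatorname{Var}\mathrm{val}(\mathbf B+\mathbf W)=O(1/n)$. $\square$

**Lemma D.2.** *Fix $\kappa>4$ and $\epsilon>0$, and let $r$ be large. With probability $1-o(1)$, a polynomial-time algorithm achieves correlation at least $1-2/\sqrt\kappa-\epsilon$ against every adversary.*

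*Proof.* We may assume the stated bound is positive. Find $\mathbf X\in r\mathcal K_1$ that agrees with all revealed entries and has $\|\mathbf X\|_{\rm F}\le n\sqrt r$. The matrix $\mathbf M$ is feasible. Since $\mathbf X=\mathbf M$ on $\Omega_0$,

$$\langle\mathbf A,\mathbf X\rangle=\langle\mathbf A,\mathbf M\rangle=(\sqrt\kappa+o(1))rn.$$

By Lemma D.1, $\langle\mathbf W,\mathbf X\rangle\le(2+\epsilon)rn$ for all feasible $\mathbf X$ at once. Subtracting gives $\langle\mathbf M,\mathbf X\rangle\ge(1-2/\sqrt\kappa-\epsilon)rn^2$. $\square$

**Lemma D.3.** *If $\kappa>1$, $r$ is large and there is no adversary, weak recovery takes polynomial time.*

*Proof.* Let $\mathbf S=\left(\begin{smallmatrix}0&\mathbf G\\\mathbf G^\top&0\end{smallmatrix}\right)$. For a fixed polynomial $P$ and deterministic $w,w'\in[-1,1]^{2n}$, the moment method gives

$$w'^\top P(\mathbf S)w=\langle w',w\rangle\textstyle\int P+o(n)\ \text{ in probability},\qquad\max_i\mathbb E(P(\mathbf S)w)_i^4\le C_P+o(1).$$

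The integral is against the semicircle law, and $C_P$ does not depend on $r$. Indeed, in Wick's formula only the pairings that form trees survive in the limit. Each tree has total weight $1+o(1)$, because the variances have unit row sums.

Let $w$ list the first coordinates of all $2n$ spins. Let $U_l$ be the orthonormal polynomials of the semicircle law, and take $P\propto\sum_{l\le l_0}\kappa^{-l/2}U_l$ with $\int P^2=1$. Write $P(\mathbf S)w=(a,b)$. Then $\|a\|^2$ and $\|b\|^2$ are $n+o(n)$, and

$$\tfrac1na^\top(\mathbb E\mathbf A+\mathbf G)b\to\sqrt\kappa\,\big(\textstyle\int P\big)^2+\int tP(t)^2.$$

As $l_0$ grows, the right side tends to $\sqrt\kappa+1/\sqrt\kappa>2$. By the fourth moment bound, clipping the coordinates to $[-R,R]$ costs $O(1/R)$ in expectation.

Lemma D.1 now gives $\mathrm{val}(\mathbf A)\ge\mathrm{val}(\mathbf W)+c$, for some $c>0$ and $R$ depending only on $\kappa$. A maximizer $\mathbf X$ for $\mathbf A$ therefore has $\langle\mathbb E\mathbf A,\mathbf X\rangle\ge cn$ and $\|\mathbf X\|_{\rm F}\le n$. This is weak recovery. $\square$

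## D.2 Exhaustive search

**Lemma D.4.** *Fix $\kappa,\epsilon>0$, and let $r$ be large. With probability $1-o(1)$, every matrix $\mathbf M'$ in the support of Definition 1 that agrees with $\mathbf M$ on $\Omega_0$ agrees with it in at least $(1-\epsilon)n^2$ entries.*

*Proof.* Let $\mathbf M'$ have spins $u'_i,v'_j$, and let $\gamma$ be the reciprocal of a large integer. Call a row or column *heavy* if the two matrices agree in at least $\gamma n$ of its entries. Split the agreement set into the part $E_1$ where both the row and the column are heavy, and the rest $E_2$.

We have $|E_2|\le2\gamma n^2$, and there are at most $4^{rn}$ choices of $\mathbf M'$. For each choice,

$$\Pr\big[|E_2\cap\Omega_0|\ge\epsilon kn/3\big]\le(6e\gamma/\epsilon)^{\epsilon kn/3}\le5^{-rn},$$

if $\gamma$ is small in terms of $\kappa$ and $\epsilon$.

Next we count the possible sets $E_1$. For $u\in\Sigma$, list the spins $u'$ with $\langle u',v'_j\rangle=\langle u,v_j\rangle$ for at least $\gamma n$ columns $j$. These lists depend only on the empirical law of $(v_j,v'_j)$, which has $n^{O(1)}$ possibilities.

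Two spins at Hamming distance at least $16/\gamma^4$ have equal inner products with at most a $\gamma^2/2$ fraction of $\Sigma$. By inclusion–exclusion, a list cannot contain $2/\gamma$ spins that are pairwise this far apart. So each list has size $r^{O_\gamma(1)}$.

The spin $u'_i$ of a heavy row lies in the list of $u_i$, and likewise for columns. Hence there are only $r^{O_\gamma(n)}$ possible sets $E_1$. For large $r$, a Chernoff bound and a union bound give $|E_1\cap\Omega_0|\le p|E_1|+\epsilon kn/3$ for all of them. The claim follows because $\Omega_0\subseteq E_1\cup E_2$ and $|\Omega_0|=(1+o(1))kn$. $\square$

# E The semi-random threshold

**Lemma 1.** *A polynomial-time weak recovery algorithm gives a polynomial-time test that distinguishes $\mathbb P$ from $\mathbb Q$ with error $o(1)$.*

*Proof.* Run the algorithm on the edges that are not check edges. Answer $\mathbb Q$ if two of them conflict or if the output is zero. Otherwise scale the output to Frobenius norm $n$ and clip its entries to $[-R,R]$, obtaining $\mathbf X$. Clipping changes the inner product with $\mathbf M$ by at most $rn^2/R$. So for a large constant $R$, under $\mathbb P$ we have $\langle\mathbf X,\mathbf M\rangle\ge cn^2$ with probability $1-o(1)$, for some $c>0$.

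Let $T$ be the sum over check edges of the edge's value times the corresponding entry of $\mathbf X$. Condition on the spins and on $\mathbf X$. Under $\mathbb P$, $T$ has mean $\langle\mathbf X,\mathbf M\rangle/n$ and variance $O(n)$.

Under $\mathbb Q$, condition also on the values of the original check edges and on the permutation that rewires them. These edges are independent, and each endpoint is uniform. A rewired edge formed from two different original edges therefore lies at a uniform position. The permutation has $O(1)$ fixed points in expectation, and the values sum to $O(\sqrt n)$ in probability. So the conditional mean of $T$ is $o(n)$ in probability. Each original edge affects at most two terms, so the conditional variance is $O(n)$.

Comparing $T$ with $cn/2$ gives the test. $\square$

**Theorem 2.** *Fix $\kappa,\epsilon>0$. For every sufficiently large $r$, the following hold as $n\to\infty$ in the setting of Definitions 1–3.*

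1. *If $\kappa>1$ and there is no adversary, a polynomial-time algorithm achieves weak recovery.*
2. *Against every adaptive adversary, exhaustive search recovers at least $(1-\epsilon)n^2$ entries exactly, with probability $1-o(1)$.*
3. *If $\kappa>4$, a polynomial-time algorithm achieves correlation at least $1-2/\sqrt\kappa-\epsilon$ against every adaptive adversary, with probability $1-o(1)$.*
4. *If $\kappa<4$, there is an adaptive adversary, adding at most $\epsilon\kappa nr$ entries in expectation, for which no statistic of degree $o(\sqrt n)$ strongly separates $\mathbb P$ and $\mathbb Q$. If $\kappa<32/27$, an oblivious adversary adding $O(nr)$ entries in expectation has this property. If $\kappa<1$, it holds with no adversary.*

*Proof.* Items 1–3 are Lemmas D.3, D.4 and D.2. For item 4, we choose the parameters of Algorithm 1 so that $x<1+\theta$.

- **Adaptive.** Let $\Omega_0$ be the base edges, with $\beta=\kappa$ and $\iota=0$. As $\delta\to0$, we have $x\to\sqrt\kappa<2$ and $\theta\to1$. The expected number of requested edges is $2\delta\kappa nr$.
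- **Oblivious.** Let $\Omega_0$ be the idle edges, with $\iota=\kappa$ and $(1+2\delta)\beta=\frac{16}9-\kappa$. No other edge depends on the idle ones. Here $x=\frac43$, and $\theta\to1-\frac9{16}\kappa>\frac13$ as $\delta\to0$.
- **No adversary.** Take $\beta=0$ and $\iota=\kappa<1$.

Suppose $f$ strongly separates the two laws, and normalize it so that $\mathbb E_{\mathbb Q}f=0$ and $\mathbb E_{\mathbb P}f=1$. Then $\mathbb E_{\mathbb Q}f^2=o(1)$, while

$$\mathbb E_{\mathbb P}[f\mathbf 1_{\mathcal E}]\ge\Pr[\mathcal E]-\sqrt{\operatorname{Var}_{\mathbb P}f}\ge\tfrac12-o(1).$$

This contradicts Proposition 1. $\square$
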